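# Global convergence of ResNets with linear parameterization: a sharp threshold for the embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely deep ResNets with residual blocks in a Reproducing Kernel Hilbert Space (RKHS) can be trained to zero loss if the data are first rescaled or lifted to a high dimension. For $N$ points with separation $\delta$, the known sufficient scale is $\alpha=\Omega(N+\beta_N/\delta)$, where $\beta_N$ is the distance at which the kernel equals $1/N$. We determine how far this can be lowered for Gaussian and Matérn kernels, bounded data and zero initialization. Gradient descent converges linearly as soon as $\alpha\delta\ge\beta_N+C$. Our main result is that this is optimal, including the leading constant, when $N^{-o(1)}\le\delta\le1/4$ and the input dimension exceeds the output dimension by $C\log^4N$. For $\alpha\delta=(1-\varepsilon)\beta_N$, with $\varepsilon$ small and $N$ large, we construct a dataset on which gradient flow has a positive limiting loss, although the initial kernel matrix is close to the identity. On an open set of datasets, training takes time at least $\exp(N^c)$. If also $d=N^{o(1)}$, the optimal lifting dimension for inputs in $\mathbb R^d$ is $(1+o(1))\,d^2\beta_N^4/\delta^4$.

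## 1 Introduction

Many convergence proofs for deep networks have two parts. A local theorem applies when the initial loss is small, and a choice of architecture then brings every dataset within its scope. The second part gives a quantitative requirement on the architecture. It is seldom known whether training needs this requirement or only the proof does. We study this question for the Neural ODE [5] model of Barboni, Peyré and Vialard [1].

**RKHS parameterization.** Throughout, $k$ is the Gaussian kernel $k(x)=e^{-x^2/2}$ or a Matérn kernel $k(x)\propto(\varsigma x)^\nu\mathcal K_\nu(\varsigma x)$ with $\nu>2$, $\varsigma>0$ and $k(0)=1$. Let $V$ be the RKHS of vector fields on $\mathbb R^q$ with kernel $k(\|z-z'\|)\mathrm{Id}_q$. Define $\beta_N$ by
$$k(\beta_N)=1/N .$$
In the Gaussian case $\beta_N=\sqrt{2\log N}$ and we set $\gamma=2$. In the Matérn case $\beta_N\sim\varsigma^{-1}\log N$ and we set $\gamma=1$.

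**Definition 1 (RKHS-NODE [1]).** Fix $A\in\mathbb R^{q\times d}$ and $B\in\mathbb R^{d'\times q}$. A control $v\in L^2([0,1],V)$ maps an input $x$ to $F(v,x)=Bz_1$, where $\dot z_t=v_t(z_t)$ and $z_0=Ax$.

**Supervised learning.** Given data $(x^i,y^i)_{1\le i\le N}$, the control is trained on
$$L(v)=\frac1{2N}\sum_i\|F(v,x^i)-y^i\|^2,$$
by gradient descent (GD) $v^{n+1}=v^n-\eta\nabla L(v^n)$ or by gradient flow $\partial_sv=-\nabla L(v)$. Training always starts from $v=0$. We write $\mathcal D(N,\delta)$ for the datasets with at most $N$ points such that $\|x^i\|,\|y^i\|\le1$ and $\|x^i-x^j\|\ge\delta$ for $i\ne j$.

**Scaling and lifting.** Two embeddings are used in [1, Section 5.1] to obtain convergence on all of $\mathcal D(N,\delta)$.

- *Scaling* takes $q=d+d'$, $A=\alpha(\mathrm{Id}_d,0)^\top$ and $B=\alpha(0,\mathrm{Id}_{d'})$. Convergence is proved for $\alpha=\Omega(N+\beta_N/\delta)$.
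- *Lifting* takes $A=q^{-1/4}(\mathrm{Id}_d,\dots,\mathrm{Id}_d,0)^\top$, with $\lfloor q/d\rfloor$ identity blocks, and $B=q^{1/4}(\mathrm{Id}_{d'},0)$. Convergence is proved for $q=\Omega(N^4+d^2\beta_N^4/\delta^4)$. The factor $d^2$ is explicit in the appendix of [1].

On the basis of their experiments, the authors of [1] expect that the condition on $q$ can be improved. Both embeddings have the form
$$A^\top A=a^2\,\mathrm{Id}_d,\qquad BB^\top=b^2\,\mathrm{Id}_{d'},\tag{1}$$
and we treat all such pairs at once.

## 2 Related works and contributions

**Sufficient conditions.** The analysis of [1] combines a local Polyak–Łojasiewicz (PL) inequality [11] with a rescaling as in lazy training [6]. It was extended to mean-field ResNets in [2], again for a large enough scale. Marion et al. [12] obtain convergence at a width linear in $N$, for random inputs and small labels. Local PL criteria, including the refined one of [4], control the Euclidean norm of the vector of all training errors. After normalization this norm has order $\sqrt N/b$, which is why the resulting output scale grows with $N$. Weak interaction between samples has been used to prove convergence for other architectures [7, 8]. In our setting, diagonal dominance of the kernel matrix already appears in [1], where it bounds the smallest eigenvalue.

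**Obstructions.** Gradient methods can fail on linear ResNets when the target has the wrong sign [3, 15]. Neural ODEs without additional channels have topological limitations, which augmentation is designed to remove [9]. These obstructions concern neither universal kernels with augmentation nor the size of the embedding. Gassiat and Suciu [10] prove convergence from any initialization for elliptic control systems, but ellipticity degenerates here when two features approach each other. We know of no earlier lower bound on $\alpha$ or on the lifting dimension in terms of $N$ and $\delta$.

**Contributions.** Theorem 1 removes the terms $N$ and $N^4$ from the two conditions above. Theorem 2, our main result, gives a dataset on which gradient flow fails just below the remaining term. It requires $d\ge d'+C\log^4N$ and an output scale at most a small power of $N$. Theorem 3 combines the two into asymptotically exact thresholds in that regime. The last step of the construction is a shooting argument of the kind introduced by Ważewski [13].

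**Notations.** The variable $t\in[0,1]$ is the depth and a dot denotes $\partial_t$. The variable $s\ge0$ is the training time. We write $k(z)$ for $k(\|z\|)$ and $\|\cdot\|_2$ for the spectral norm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$.

## 3 Convergence above the threshold

**Theorem 1.** *There is a constant $C$ with the following property. Assume (1), let the $N\ge2$ inputs be $\delta$-separated, and set $E_0=\max_i\|BAx^i-y^i\|$. Suppose that*
$$b\ge CE_0\qquad\text{and}\qquad a\delta\ge\min\big(\beta_N+C,\;Cd^{1/\gamma}\big).$$
*Then, for every step size $0<\eta\le N/b^2$, GD converges to a control with zero loss, and*
$$\max_i\|F(v^n,x^i)-y^i\|\le\Big(1-\frac{\eta b^2}{2N}\Big)^nE_0 .$$
*The same holds for gradient flow, with the factor $e^{-b^2s/(2N)}$.*

With the largest allowed step, each iteration halves the error bound. The proof is in Appendix B.

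*Sketch of proof.* We measure the errors in the maximum norm, and the control by its $C^1$ norm near the data. Diagonal dominance keeps this $C^1$ norm small, even though the norm in $L^2([0,1],V)$ may grow like $\sqrt N$. Each point is then fitted almost independently of the others. ∎

## 4 Failure of convergence below the threshold

The condition $a\delta\ge\beta_N+C$ comes from a crude estimate: it adds up the influences of $N$ points as if all were at the minimal distance and all acted in the same direction. Its leading order is nevertheless necessary.

**Theorem 2.** *There is a constant $C$ such that, for every $\varepsilon\in(0,1)$, there are $c_\varepsilon>0$ and $N_\varepsilon$ with the following property. Let $N\ge N_\varepsilon$ and $d\ge d'+C\log^4N$. Let $A,B$ satisfy (1), in any dimension $q$, with*
$$a\ge3\beta_N,\qquad 1\le b\le N^{c_\varepsilon},\qquad a\delta\le(1-\varepsilon)\beta_N .$$
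*Then there is a dataset in $\mathcal D(N,\delta)$ such that:*

**(i)** *some control has zero loss, and $\mathbb K=(k(Ax^i-Ax^j))_{i,j}$ satisfies $\|\mathbb K-\mathrm{Id}\|_2\le N^{-c_\varepsilon}$;*

**(ii)** *along gradient flow, $\sum_i\|F(v(s),x^i)-y^i\|^2\ge2$ for all $s\ge0$;*

**(iii)** *on every dataset in some neighbourhood of this one, gradient flow leaves two points with error at least $1/2$ for all $s\le\exp(N^{c_\varepsilon})$.*

The assumption $a\ge3\beta_N$ serves only to fit the inputs in the unit ball. The proof is in Appendix C.

*Sketch of proof.* Two points with labels $\pm1$ start at $\pm(h/2,0)$ in a plane, with $h$ slightly below $\beta_N$. The vertical coordinate of this plane is the output. All other points lie at distance at least $h$ from the plane, in almost independent groups that we call *relays*.

A relay consists of *drivers*, which have a small nonzero label, and *emitters*, which have label zero and lie closer to the plane. Fitting the drivers displaces the emitters. Correcting the emitters then leaves a weak field on the plane. Since $Nk(h)$ is a positive power of $N$, we can add many such fields. We place mirror images of one relay so that their sum is a strong contraction together with a weaker rotation.

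The contraction brings the two points together before their own gradient has had a significant effect, which gives (iii). The horizontal and vertical contraction rates cross at one depth. Near that depth the rotation dominates, as in a Landau–Zener crossing [14], and the two points turn around each other. The number of turns depends on a continuous parameter of the dataset. It cannot change once the sum of squared errors is below $2$. We find two parameters for which this happens with different numbers of turns. By connectedness, there is a parameter for which it never happens. ∎

**Remark 1 (Gradient descent).** As $\eta\to0$, GD converges to gradient flow on bounded time intervals. Hence, on the dataset of Theorem 2, no $\mu>0$ gives $L(v^n)\le(1-\eta\mu)^nL(0)$ for all $n$ and all small $\eta$. This is the form of guarantee proved in [1, Theorem 2]. We make no claim about the limit of GD at a fixed step size.

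## 5 Optimal scaling and lifting

Let $\alpha^*$ be the infimum of the numbers $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, gradient flow with the scaling embedding drives the loss to zero on every dataset in $\mathcal D(N,\delta)$. Define $q^*$ in the same way for the lifting embedding.

**Theorem 3 (Sharp thresholds).** *Let $N\to\infty$, with $N^{-o(1)}\le\delta\le1/4$ and $d\ge d'+C\log^4N$. Then*
$$\alpha^*=(1+o(1))\,\frac{\beta_N}{\delta}.$$
*If moreover $d=N^{o(1)}$, then*
$$q^*=(1+o(1))\,\frac{d^2\beta_N^4}{\delta^4}.$$

*Proof.* For scaling, $a=b=\alpha$ and $E_0\le1$. For lifting, $b=q^{1/4}$ and $E_0\le2$, and $a=(1+o(1))q^{1/4}d^{-1/2}$ whenever $q/d\to\infty$. Theorem 1 gives both upper bounds.

For the lower bounds, fix $\varepsilon<1/8$ and choose $\alpha$ or $q$ so that $a\delta=(1-2\varepsilon+o(1))\beta_N$. For large $N$ we have $a\ge3\beta_N$ and $1\le b=N^{o(1)}$, so Theorem 2(ii) applies. Now let $\varepsilon\to0$. ∎

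For the Gaussian kernel, this reads $\alpha^*\sim\delta^{-1}\sqrt{2\log N}$ and $q^*\sim4d^2\delta^{-4}\log^2N$.

**Remark 2 (Input dimension).** Some growth of $d$ is necessary. By Theorem 1, $\alpha^*\le Cd^{1/\gamma}/\delta$ for all $N$, so the formula for $\alpha^*$ can hold only if $d\ge c\log N$. For fixed $d$ and $d'$, Theorem 1 gives $\alpha^*=O(\delta^{-1})$ and $q^*=O(\delta^{-4})$, uniformly in $N$.

## 6 Conclusion

For Gaussian and Matérn RKHS-NODEs, the embedding need not grow polynomially with the number of samples at a given separation. In the regime of Theorem 3, it must separate the samples enough for the kernel to fall to $N^{-1+o(1)}$, and a well-conditioned kernel matrix is no substitute. Our lower bound concerns exact interpolation of worst-case data. The thresholds in fixed input dimension, for much smaller $\delta$, and at finite width remain open.

## A Preliminaries

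**Kernel estimates.** Write $k(x)=\phi(x^2)$. For $U\ge1$,
$$c\,U^{\gamma/2-1}\le-\frac{\phi'(U)}{\phi(U)}\le C\,U^{\gamma/2-1},\qquad|\phi''(U)|+|\phi'''(U)|\le C\phi(U).\tag{2}$$
Moreover, $-x^{-\gamma}\log k(x)$ has a positive limit as $x\to\infty$. These facts are immediate for the Gaussian kernel. For Matérn kernels they follow from $(x^\nu\mathcal K_\nu)'=-x^\nu\mathcal K_{\nu-1}$ and $\mathcal K_\nu(x)\sim\sqrt{\pi/(2x)}\,e^{-x}$. The function $z\mapsto k(z)$ has bounded derivatives up to order $4$, since $\nu>2$, and its gradient vanishes at $0$.

**Normalization.** Set $Q=B/b$, $\ell_i=y^i/b$ and $r_i=\ell_i-Qz^i_1$. Let $\mathcal L=\frac12\sum_i\|r_i\|^2$, so that $L=(b^2/N)\mathcal L$. Passing from $L$ to $\mathcal L$ multiplies training times and step sizes by $b^2/N$.

Let $J^i_t$ be the Jacobian of the forward flow from depth $t$ to depth $1$ along $z^i$. The derivative of $z^i_1$ in a direction $g$ is $\int_0^1J^i_t\,g_t(z^i_t)\,dt$. Therefore
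$$-\nabla\mathcal L(v)_t=\sum_jk(\cdot-z^j_t)\,(J^j_t)^\top Q^\top r_j.\tag{3}$$
This gradient is Lipschitz on bounded sets [1, Property 3] and is continuous in the data. The energy bound $\|v(s)\|^2\le s\mathcal L(0)$ excludes blow-up. Thus gradient flow is unique, global, and continuous in the data on bounded time intervals. By (3), $v_t(s)$ is continuous in $t$.

## B Proofs of Section 3

*Proof of Theorem 1.* Let $h=a\delta$ and $\bar k(x)=\sup_{x'\ge x}(k(x')+|k'(x')|)$. Fix a small $\epsilon>0$ depending only on $k$. If the constant in the theorem is large enough, then
$$\max_i\sum_{j\ne i}\bar k\big(\|z^i_0-z^j_0\|-2\big)\le\epsilon .\tag{4}$$
Indeed, (2) gives $\bar k(x+m)\le Ce^{-cm}k(x)$ for $x,m\ge1$. Taking $x=\beta_N+1$ proves (4) when $h\ge\beta_N+C$. In the other case, the points $z_0^j$ lie in a $d$-dimensional space, so at most $(2m+3)^d\le5^{md}$ of them are within distance $(m+1)h$ of $z^i_0$. The sum is then at most $C\sum_{m\ge1}5^{md}e^{-cmh^\gamma}$, which proves (4) when $h\ge Cd^{1/\gamma}$.

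Let $[v]=\sup_{t,i}\|v_t\|_{C^1(B(z^i_0,1))}$. If $[v]\le\epsilon$, then $\|z^i_t-z^i_0\|\le\epsilon$ and $\|J^i_t-\mathrm{Id}\|_2\le2\epsilon$. For such a $v$, put $R=\max_i\|r_i\|$ and $g=-\nabla\mathcal L(v)$. Equations (3) and (4) have two consequences.

- We have $[g]\le C_1R$.
- At every $v'$ with $[v']\le\epsilon$, the derivative of $Qz^i_1$ in the direction $g$ differs from $r_i$ by at most $C_2\epsilon R$. Here the term $j=i$ of (3) gives $r_i+O(\epsilon R)$, because $QQ^\top=\mathrm{Id}$, and the other terms give $O(\epsilon R)$.

The constants $C_1,C_2$ do not depend on $\epsilon\le1/2$. Choose $\epsilon\le1/(2C_2)$. By the assumption on $b$, we may suppose that $R^0=E_0/b\le\epsilon/(4C_1)$.

Let $\bar\eta=\eta b^2/N\le1$, and assume that $R^m\le(1-\bar\eta/2)^mR^0$ and $[v^m]\le\epsilon$ for $m\le n$. Every $v'$ on the segment from $v^n$ to $v^{n+1}$ satisfies
$$[v']\le C_1\bar\eta\sum_{m\le n}R^m\le2C_1R^0\le\epsilon/2 .$$
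Integrating along this segment gives $R^{n+1}\le(1-\bar\eta+C_2\epsilon\bar\eta)R^n\le(1-\bar\eta/2)R^n$, which closes the induction. The gradients have norm at most $CNR^n$, so the iterates converge.

For the flow, the same two facts give $\partial_sR\le-R/2$ and $[v]\le\epsilon/2$ as long as $[v]\le\epsilon$. They therefore hold for all $s$. ∎

## C Proofs of Section 4

### C.1 Reduction and conventions

The subspace $H=A(\ker BA)$ has dimension at least $d-d'$ and is orthogonal to the range of $B^\top$. We take the embedded inputs in $H$ and the labels along the first output axis $e_1$. Let $e=Q^\top e_1$. From now on $\ell_i$ and $r_i=\ell_i-\langle e,z^i_1\rangle$ are scalars, and $s$ is the normalized training time. The flow is
$$\partial_sv_t=\sum_jr_j\,k(\cdot-z^j_t)\,p^j_t,\qquad\dot p^j_t=-Dv_t(z^j_t)^\top p^j_t,\qquad p^j_1=e,\tag{5}$$
and it implies
$$\partial_sr_i=-\int_0^1\langle p^i_t,\partial_sv_t(z^i_t)\rangle\,dt .\tag{6}$$
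It suffices to solve (5) in a subspace containing $e$ and the embedded inputs. Indeed, extended by the same formula, the field takes values in that subspace and its normal derivatives vanish there. It therefore solves the full problem.

Fix a small $\vartheta\in(0,1/60]$. For a parameter $h\to\infty$, set
$$P=k(h)^{-\vartheta},\qquad T=e^P,\qquad\bar s=\min(s,1).$$
We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le h^CY$. We write $X\approx Y$ if $h^{-C}Y\le X\le h^CY$. Since $h=P^{o(1)}$, these factors are negligible against any power of $P$. All estimates are uniform in the other variables and hold for large $h$.

For $0\le x\le h^2$, (2) shows that $\log(\phi(h^2)/\phi(h^2+x))$ is within constant factors of $xh^{\gamma-2}$. Also, $\log P$ is within constant factors of $\vartheta h^\gamma$. Define $\tau>0$ by $\phi(h^2+\tau^2)=k(h)/P$. Then $\tau$ is within constant factors of $\sqrt\vartheta\,h$. For $\vartheta$ small enough, it follows that
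$$\tau\le h/10,\qquad\phi(3h^2/2)\le\phi(h^2+h\tau)\le P^{-60}k(h).\tag{7}$$

### C.2 The dataset

Points are written $z=(\xi,u,w)$, where $\xi\in\mathbb R$, $u=\langle e,z\rangle$, and $w$ collects the other coordinates. Let $\Pi$ be the plane $\{w=0\}$. Recall that there exist $m$ unit vectors with pairwise inner products at most $\epsilon$ in absolute value, in dimension $C\epsilon^{-2}\log m$. This follows by choosing random signs and applying Hoeffding's inequality.

**One relay.** Let $n_0=\lceil1/(Pk(h))\rceil$ and $2\rho^2=h^2/(1-h^{-\gamma})$. In dimension at most $Ch^{3\gamma}$, choose unit vectors $f_1,\dots,f_{2n_0}$ with $|\langle f_i,f_j\rangle|\le h^{-\gamma}$ for $i\neq j$, and a unit vector $f_0$ orthogonal to them. The reference relay consists of:

- the *emitters* $(0,0,\pm\rho(f_0+f_i))$ for $1\le i\le n_0$, with label $0$;
- the *drivers* $(1,0,\pm((\rho+\tau)f_0+\rho f_j))$ for $n_0<j\le2n_0$, with label $1/P$.

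We denote these two sets by $\mathsf E$ and $\mathsf D$.

**Placement of the relays.** Define $M$ by $Mh/2=\lceil P^{25}\rceil$. For a parameter $\lambda\in[-1,1]$ and signs $\sigma=(\sigma_1,\sigma_2)\in\{\pm1\}^2$, let
$$\mu_\sigma(\omega)=\frac M4\Big(1+P^{-1}\sigma_1\omega-P^{-15}\sigma_2\omega+\frac\lambda{10}\sigma_1\sigma_2\Big).$$
This function is positive on $[-3h,3h]$. For $|j|\le Mh/2$, define $\omega_{\sigma,j}$ in that interval by $\int_0^{\omega_{\sigma,j}}\mu_\sigma=j$. These positions are continuous in $\lambda$. They satisfy $\omega_{-\sigma,-j}=-\omega_{\sigma,j}$ and $1.8h\le|\omega_{\sigma,\pm Mh/2}|\le2.3h$.

We use one relay for each $\sigma$ and each $j\in\frac12+\mathbb Z$ with $|j|<Mh/2$. Choose unit vectors $\chi_{\sigma,j}\in\mathbb R^m\times\mathbb R^m$, with $m\le Ch^\gamma$, whose pairwise inner products are at most $1/4$ in absolute value. Take those with $\sigma_2=1$ in the first factor, and obtain $\chi_{-\sigma,-j}$ from $\chi_{\sigma,j}$ by swapping the factors. The relay $(\sigma,j)$ is the image of the reference relay under the isometry
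$$(\xi,u,w)\mapsto(\omega_{\sigma,j}+\sigma_1\xi,\ \sigma_2u,\ \chi_{\sigma,j}\otimes w),$$
with labels multiplied by $\sigma_2$.

**The pair.** Finally, we add the points $\pm(h/2,0,0)$ with labels $\pm\ell$, where $\ell\in[1/P,1]$.

**Geometry.** The number $N'$ of points satisfies $P^2\le N'\le P^{25}/k(h)$. They lie in the ball of radius $3h$ of a subspace of $\{u=0\}$ of dimension at most $Ch^{4\gamma}$. Their squared distances are as follows.

| Between | Squared distance |
|---|---|
| two emitters or two drivers of a relay, same sign $\pm$ | $h^2+O(h^{2-\gamma})$, and at least $h^2$ |
| an emitter and a driver of a relay, same sign | $h^2+\tau^2+O(h^{2-\gamma})$, and at least $h^2$ |
| any other two relay points | at least $3h^2/2$ |
| an emitter and $\Pi$ | $2\rho^2=h^2+O(h^{2-\gamma})$, and at least $h^2$ |
| a driver and $\Pi$ | at least $h^2+h\tau$ |

In particular, the dataset is $h$-separated. By (2), changing a squared distance of order $h^2$ by $O(h^{2-\gamma})$ changes $\phi$ and $\phi'$ by bounded factors.

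For a relay point $i$, let $\mathcal B_i=B(z^i_0,1/h)$. For relay points $i\neq j$, let $\bar k_{ij}$ be the $C^2$ norm of $k$ on $\mathcal B_i-\mathcal B_j$. Then $\bar k_{ij}\lesssim k(z^i_0-z^j_0)$. The table and (7) give
$$\sum_{j\ne i}\bar k_{ij}\lesssim P^{-1},\qquad\sum_{j\text{ in other relays}}\bar k_{ij}\lesssim P^{-35},\qquad\sum_{j\in\mathsf D}\bar k_{ij}\lesssim P^{-2}\quad(i\in\mathsf E).\tag{8}$$

**Symmetries.** The map $w\mapsto-w$ preserves the labelled dataset. So does the map that negates $\xi$, $u$ and the labels while swapping the two factors $\mathbb R^m$. By uniqueness, gradient flow respects both symmetries. Hence, for all $s$, the field $v_t$ is tangent to $\Pi$ and odd on $\Pi$.

The pair therefore follows paths $\pm\zeta_t$ in $\Pi$, where $\zeta_t=(\xi_t,u_t)$. Both points have the same adjoint $p_t\in\Pi$. Since $v_t(0)=0$, we have $\zeta_t\ne0$. The pair contributes $(\ell-u_1)^2$ to $\mathcal L$, and it contributes
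$$(\ell-u_1)\big(k(\cdot-\zeta_t)-k(\cdot+\zeta_t)\big)p_t\tag{9}$$
to $\partial_sv_t$.

### C.3 Dynamics of the relays

Let $I$ be one relay or the union of all relays. Write $v=v^I+f$, where $v^I$ is the integral in $s$ of the terms $j\in I$ of (5). In this subsection,
$$[f]=\sup_t\max_{i\in I}\|f_t\|_{C^2(\mathcal B_i)},\qquad R=\max_{i\in I}|r_i|.$$
By (6), for $i\in I$,
$$\partial_sr_i=-\sum_{j\in I}\Theta_{ij}r_j-\int_0^1\langle p^i_t,\partial_sf_t(z^i_t)\rangle dt,\qquad\Theta_{ij}=\int_0^1\langle p^i_t,p^j_t\rangle k(z^i_t-z^j_t)\,dt.\tag{10}$$

**Lemma 1.** *Suppose that $\int_0^S[\partial_sf]\,ds\le1/P$. Then on $[0,S]$ the quantities $[v]$, $\|z^i_t-z^i_0\|$, $\|p^i_t-e\|$ and $\|\Theta-\mathrm{Id}\|_{\infty\to\infty}$ are $\tilde O(1/P)$. Moreover,*
$$\partial_sR\le-\tfrac34R+2[\partial_sf],\qquad\int_0^SR\,ds\le4/P .\tag{11}$$

*Proof.* As long as $[v]\le P^{-1/2}$, the point $z^i_t$ stays in $\mathcal B_i$ and $\|z^i_t-z^i_0\|+\|p^i_t-e\|\le C[v]$. By (8), $\|\Theta-\mathrm{Id}\|_{\infty\to\infty}\lesssim[v]+1/P$, so this norm is at most $1/4$. Then (10) and $R(0)=1/P$ give (11). In turn, (5) and (8) give $[v]\le C\int R+1/P\le C/P$. By continuity, the bound $[v]\le P^{-1/2}$ holds on all of $[0,S]$. ∎

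A relay is *isolated* if it is trained alone, that is, with $f=0$.

**Lemma 2.** *Let $I$ be one relay and suppose that $\int_0^S[\partial_sf]\,ds\le\epsilon\le1/P$. Denote the isolated solution by hats. Then*
$$X:=\sup_{s\le S,\,t,\,i}\big(\|z^i_t-\hat z^i_t\|+\|p^i_t-\hat p^i_t\|\big)\lesssim\epsilon,\qquad Y:=\int_0^S\max_i|r_i-\hat r_i|\,ds\lesssim\epsilon .$$

*Proof.* By (5), (8) and (11), the $C^1$ norm of $v_t-\hat v_t$ on each $\mathcal B_i$ is $\tilde O(Y+X/P+\epsilon)$. Subtracting the forward equations and the adjoint equations, and using $[\hat v]\lesssim1/P$, we get $X\lesssim Y+X/P+\epsilon$.

Also $\|\Theta-\hat\Theta\|_{\infty\to\infty}\lesssim X$. Subtracting the two versions of (10) and integrating as in (11) gives $Y\lesssim X/P+\epsilon$. The two inequalities imply the result. ∎

For $i\in\mathsf E$, define
$$m_i=\frac1P\sum_{j\in\mathsf D}k(z^i_0-z^j_0),\qquad m_i'=\frac1P\sum_{j\in\mathsf D}\partial_\xi k(z^i_0-z^j_0)=-\frac2P\sum_{j\in\mathsf D}\phi'(\|z^i_0-z^j_0\|^2).$$
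By (2) and the choice of $n_0$ and $\tau$, we have $m_i\approx m'_i\approx P^{-3}$.

**Lemma 3.** *In the isolated reference relay, each emitter satisfies $\|\dot z^i_t\|+\|\dot p^i_t\|\lesssim P^{-3}$ and*
$$\begin{aligned}r_i&=-m_i\big(se^{-s}+\tilde O(\bar se^{-s/2}/P)\big),\\ u^i_t&=m_i\,t\,\big(se^{-s}+\tilde O(\bar s/P)\big),\\ p^i_{t,\xi}&=m'_i\,(1-t)\big(1-e^{-s}+\tilde O(\bar s/P)\big).\end{aligned}$$

*Proof.* **Errors.** Lemma 1 gives $R\le P^{-1}e^{-3s/4}$ and $\partial_sr_j=-r_j+\tilde O(R/P)$. For a driver, this yields
$$r_j=P^{-1}\big(e^{-s}+\tilde O(e^{-3s/4}/P)\big).$$
For $i\in\mathsf E$ and $j\in\mathsf D$, we have $\Theta_{ij}=k(z^i_0-z^j_0)(1+\tilde O(1/P))$. With $R_{\mathsf E}=\max_{i\in\mathsf E}|r_i|$, equation (10) becomes
$$\partial_sr_i=-r_i+\tilde O(R_{\mathsf E}/P)-m_i\big(e^{-s}+\tilde O(e^{-3s/4}/P)\big),\qquad r_i(0)=0.$$
This first gives $R_{\mathsf E}\lesssim P^{-3}se^{-3s/4}$. Duhamel's formula then gives $r_i+m_ise^{-s}=\tilde O(P^{-4}s(1+s)e^{-3s/4})$, which implies the first expansion.

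**Field at an emitter.** By (5) and (8), $\|v_t\|_{C^1(\mathcal B_i)}\lesssim P^{-3}\bar s$. This bounds $\dot z^i$ and $\dot p^i$.

Consider the vertical component $v_{t,u}$ at $z^i_t$, up to errors $\tilde O(P^{-4}\bar s)$. The point $i$ contributes $\int_0^sr_i$, the drivers contribute $m_i(1-e^{-s})$, and the other emitters are negligible. For $\partial_\xi v_{t,u}$, the drivers contribute $m_i'(1-e^{-s})$ and all emitters are negligible. This includes $i$ itself, because $Dk(0)=0$ and $z^i$ moves by $\tilde O(1/P)$. Hence
$$v_{t,u}(z^i_t)=m_ise^{-s}+\tilde O(P^{-4}\bar s),\qquad\partial_\xi v_{t,u}(z^i_t)=m'_i(1-e^{-s})+\tilde O(P^{-4}\bar s).$$
Integrating the first identity over $[0,t]$ gives $u^i_t$. Finally, $\dot p^i_{t,\xi}=-\partial_\xi v_{t,u}(z^i_t)+\tilde O(P^{-4}\bar s)$, and integrating over $[t,1]$ gives $p^i_{t,\xi}$. ∎

### C.4 The field in the plane

Let $\Omega=\{(\xi,u)\in\Pi:|\xi|\le h,\ |u|\le1/P\}$ and $\Gamma(s)=\sup_t\|p_t\|\|\zeta_t\|$. We work on an interval $[0,S]\subset[0,T]$ on which
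$$\zeta_t(s)\in\Omega\ \text{ for all }t,\qquad\int_0^S\Gamma\,ds\le P^{-2}.\tag{H}$$
Lemma 5 will show that one can take $S=T$.

Under (H), the field (9) has $C^2$ norm at most $C\Gamma$ everywhere, and $\tilde O(k(h)\Gamma)$ on each $\mathcal B_i$. So Lemma 1 applies to the union of all relays. By (8) and $k(h)\le P^{-60}$, Lemma 2 then applies to each relay with $\epsilon=P^{-30}$.

**Lemma 4.** *Under (H), there is a field $g=(g_1,g_2)$ on $\Pi$, depending on $(s,t)$, with the following properties on $\Omega$.*

**(i)** *$\|D(v_t|_\Pi)-Dg\|\lesssim P^{-2}$ and $\|D^2g\|\lesssim P^{25}$.*

**(ii)** *There are functions $\kappa_1(s)\approx P^{17}\bar s^3$ and $\kappa_2(s)\approx P^{18}\bar s^3$ such that*
$$\begin{aligned}\partial_\xi g_1&=-(1+o(1))\,\kappa_1\,(1-t),&\quad\partial_ug_1&=\tilde O\big(P^{16}\bar s^3(1-t)\big),\\ \partial_\xi g_2&\approx P^6\bar s^2,&\quad\partial_ug_2&=-(1+o(1))\,\kappa_2\,t+\tilde O(P^5\bar s^2).\end{aligned}$$
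*For $s\in[T/2,T]$, we have $\kappa_1(s)=(1+o(1))\kappa_1(T)$.*

**(iii)** *If $\lambda=\pm1$, $s\ge1$ and $\xi=0$, then $-\lambda\,\partial_ug_1\approx P^{15}t(1-t)$.*

**(iv)** *The diagonal entries of $Dg(0)$ are Lipschitz in $t$, with constant $\tilde O(P^{18})$.*

*Proof.* **Approximation.** Starting from the components of $v$ along $\Pi$, we make five changes. We bound the effect of each in $C^1(\Omega)$, using $n_0k(h)\le2/P$ and the fact that there are $\tilde O(P^{25})$ relays.

1. Remove the contribution of the pair. By (H), the error is at most $CP^{-2}$.
2. Remove the contributions of the drivers. By (7) and (11), the error is $\tilde O(P^{25-60})$.
3. Replace each emitter by its isolated version. By Lemma 2, the error is $\tilde O(P^{25-1-30})$.
4. For each $\sigma$, replace the sum over the positions $\omega_{\sigma,j}$ by the integral against $\mu_\sigma$ between $\omega_{\sigma,-Mh/2}$ and $\omega_{\sigma,Mh/2}$. The counting function and the primitive of $\mu_\sigma$ differ by at most $1/2$ and agree at both ends. The error is thus at most half the total variation in $\omega$ of one relay's contribution, which is $\tilde O(P^{-1}P^{-3})$.
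5. Extend these integrals to $\omega\in\mathbb R$. The added emitters are at squared distance at least $3h^2/2$ from $\Omega$. By (2) and (7), the error is $\tilde O(P^{25-60})$.

Let $g$ be the resulting field. This proves the first half of (i).

**Formula for $g$.** Let $\Phi(U)=\int_{\mathbb R}\phi(U+y^2)\,dy$. Below, $r_i$, $p^i$ and $z^i=(\xi^i,u^i,w^i)$ refer to the isolated reference relay at depth $t$ and training time $s'$. Define $E_i$ and $O_i$ by
$$\Phi\big(\|w^i\|^2+(u\mp u^i)^2\big)=E_i(u)\pm O_i(u).$$
Since $\mu_\sigma$ is affine, integration in $\omega$ gives
$$g(\xi,u)=\int_0^s\sum_{i\in\mathsf E}\sum_\sigma r_i\,(\sigma_1p^i_\xi,\ \sigma_2p^i_u)\,\mu_\sigma(\xi-\sigma_1\xi^i)\,\big(E_i(u)+\sigma_2O_i(u)\big)\,ds'.$$
Summing over the four values of $\sigma$, we obtain
$$\begin{aligned}g_1&=M\int_0^s\sum_{i\in\mathsf E}r_i\,p^i_\xi\Big[P^{-1}\xi\,E_i(u)+\Big(\frac\lambda{10}+P^{-15}\xi^i\Big)O_i(u)\Big]ds',\\ g_2&=M\int_0^s\sum_{i\in\mathsf E}r_i\,p^i_u\Big[-P^{-15}\xi\,E_i(u)+\big(1-P^{-1}\xi^i\big)O_i(u)\Big]ds'.\end{aligned}\tag{12}$$

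**Estimates.** Set $\Phi_0=\Phi(2\rho^2)$ and $\Phi_1=-2\Phi'(2\rho^2)$. By (2), $\Phi_0\approx\Phi_1\approx k(h)$, and the derivatives of $\Phi$ up to order $3$ are $\tilde O(k(h))$ near $2\rho^2$. This gives the bound on $D^2g$. For $|u|\le1/P$, it also gives
$$E_i=\Phi_0(1+\tilde O(1/P)),\qquad E_i'=\tilde O(\Phi_0/P),\qquad O_i'=\Phi_1u^i(1+\tilde O(1/P)).$$
For the last identity, write $O'_i(u)=-\frac12\int_{-u^i}^{u^i}G''(u+y)\,dy$ with $G(y)=\Phi(\|w^i\|^2+y^2)$. Define
$$\kappa_1(s)=\frac{M\Phi_0}P\sum_{i\in\mathsf E}m_im_i'\int_0^sye^{-y}(1-e^{-y})\,dy,\qquad\kappa_2(s)=M\Phi_1\sum_{i\in\mathsf E}m_i^2\int_0^sy^2e^{-2y}\,dy .$$
Both integrals are within constant factors of $\bar s^3$ and converge as $s\to\infty$. This gives the stated properties of $\kappa_1$ and $\kappa_2$.

Now differentiate (12) and insert Lemma 3, together with $p^i_u=1+\tilde O(1/P)$. Each error term of Lemma 3 vanishes to the same order as its main term at $s=0$ and at $t=0$ or $t=1$. Each product contains $r_i$, whose error decays like $e^{-s/2}$. The integrated errors are therefore relative errors of size $\tilde O(1/P)$. Since $Mn_0k(h)\approx P^{24}$, the terms are as follows.

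- The terms with $E_i$ give $\partial_\xi g_1=-(1+o(1))\kappa_1(1-t)$ and $\partial_\xi g_2\approx P^{24-15-3}\bar s^2$.
- The terms with $E_i'$ contribute $\tilde O(P^{16}\bar s^3(1-t))$ to $\partial_ug_1$ and $\tilde O(P^5\bar s^2)$ to $\partial_ug_2$. They vanish when $\xi=0$.
- The terms with $O_i'$ contribute $-(1+o(1))\kappa_2t$ to $\partial_ug_2$ and $\tilde O(P^{15}\bar s^4t(1-t))$ to $\partial_ug_1$. For $\lambda=\pm1$, the latter contribution equals
$$-(1+o(1))\frac\lambda{10}M\Phi_1\sum_{i\in\mathsf E}m_i^2m_i'\;t(1-t)\int_0^sy^2e^{-2y}(1-e^{-y})\,dy .$$

This proves (ii) and (iii). For (iv), differentiate $Dg(0)$ in $t$ using (12). Each term contains $r_i$, with $\int|r_i|\,ds'\lesssim P^{-3}$, and a factor $\dot z^i$ or $\dot p^i$, which is $\tilde O(P^{-3})$. The total is $\tilde O(P^{24-6})$. ∎

### C.5 Collapse of the pair

Set $t_+=P^{-3/4}$ and $\kappa=\kappa_1(T)\approx P^{17}$. Since $v_t(0)=0$, the pair solves
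$$\dot\zeta_t=W(t)\zeta_t,\qquad W(t)=\int_0^1D(v_t|_\Pi)(y\zeta_t)\,dy .$$
The set $\Omega$ is convex. So, under (H), the entries of $W(t)$ obey Lemma 4(ii) up to additive errors $\tilde O(P^{-2})$.

**Lemma 5.** *For every $\lambda\in[-1,1]$, (H) holds with $S=T$, and $|u_t(s)|\lesssim P^{-2}$ for $s\le T$. At $s=T$, the relays contribute at most $e^{-0.9\kappa}$ to $\mathcal L$.*

*Proof.* Assume (H) on $[0,S]$ and fix $s\in(0,S]$. Let $\Lambda(t)=\min(0.99\kappa_1(1-t),\,\kappa_2t/2)$. By Lemma 4,
$$\max\big(W_{11}+|W_{12}|,\ W_{22}+|W_{21}|\big)\le-\Lambda(t)+\epsilon(t),\tag{13}$$
where $\epsilon(t)=(h^CP^6\bar s^2-0.49\kappa_2t)_++h^CP^{-2}$. The same bound holds for $D(v_t|_\Pi)(\zeta_t)$. We have
$$\int_0^1\epsilon\lesssim\frac{P^{12}\bar s^4}{\kappa_2}+P^{-2}\lesssim P^{-2},\qquad\int_0^t\Lambda\ge\frac{\kappa_1t^2}7,\qquad\int_0^1\Lambda\ge0.49\kappa_1 .$$
The second bound uses $\Lambda\ge0.99\kappa_1t(1-t)$. The third uses $\Lambda=0.99\kappa_1(1-t)$ for $t\ge t_+$.

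The left side of (13) bounds the growth rate in the $\ell^\infty$ norm. By duality, it also bounds the backward growth rate of the adjoint in the $\ell^1$ norm. Hence
$$\|\zeta_t\|_\infty\le(1+o(1))\frac h2e^{-\int_0^t\Lambda},\qquad\|p_t\|_1\le(1+o(1))e^{-\int_t^1\Lambda}.\tag{14}$$
It follows that $\Gamma(s)\le he^{-0.49\kappa_1(s)}$, and so $\int_0^S\Gamma\lesssim P^{-17/3}+Te^{-P^{16}}\lesssim P^{-5}$.

Next, $\dot u_t=W_{21}\xi_t+W_{22}u_t$, with $u_0=0$ and $W_{22}\le\epsilon(t)$. Therefore
$$|u_t|\lesssim(P^6\bar s^2+P^{-2})\int_0^1e^{-\kappa_1y^2/7}dy\lesssim P^6\bar s^2\kappa_1^{-1/2}+P^{-2}\lesssim P^{-2}.$$
Every inequality in (H) is thus strict, and by continuity (H) holds up to $T$.

On $[T/2,T]$ we have $\Gamma\le e^{-0.48\kappa}$. Applying (11) to the union of the relays gives $R(T)\le e^{-3T/8}+Ce^{-0.48\kappa}$. Since $T/\kappa\to\infty$ and $N'=e^{o(\kappa)}$, the last claim follows. ∎

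### C.6 Winding of the pair

Let $\theta_t$ be the continuous polar angle of $\zeta_t$, with $\theta_0=0$. It is defined for all $s\ge0$ and is jointly continuous in $(t,s,\lambda)$. It solves
$$\dot\theta=W_{21}\cos^2\theta+(W_{22}-W_{11})\sin\theta\cos\theta-W_{12}\sin^2\theta.\tag{15}$$
In the next two lemmas, $s=T$. Then $W_{21}\approx P^6$ at every depth, so $\theta_t$ never crosses a multiple of $\pi$ downwards.

**Lemma 6.** *If $\lambda=-1$, then $\theta_{t_+}<2\pi$. If $\lambda=1$, then $\theta_{t_+}\ge4\pi$.*

*Proof.* **Case $\lambda=-1$.** For $t\le P^{-2}$, we have $W_{22}-W_{11}\ge\kappa/2$, while the off-diagonal entries are $\tilde O(P^{16})$. So (15) is negative at $\theta=3\pi/4$, and $\theta$ stays below this value. For $P^{-2}\le t\le t_+$, the value $\theta=3\pi/2$ puts the segment $[0,\zeta_t]$ in $\{\xi=0\}$. There $\dot\theta=-W_{12}<0$ by Lemma 4(iii). Hence $\theta_{t_+}<3\pi/2$.

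**Case $\lambda=1$.** By Lemma 4(ii), the two diagonal entries of $Dg(0)$ coincide at some depth $t_*\approx1/P$. On the window $[t_*,t_*+P^{-9}]\subset[0,t_+]$, (14) gives $\|\zeta_t\|\le e^{-P}$. By Lemma 4(i), $W(t)=Dg(0)+\tilde O(P^{-2})$ on this window. Parts (ii)–(iv) then give
$$|W_{22}-W_{11}|\lesssim P^9,\qquad W_{21}\approx P^6,\qquad-W_{12}\approx P^{14}.$$
Since $\sqrt{W_{21}|W_{12}|}\approx P^{10}$, the middle term of (15) is at most half the sum of the other two in absolute value. Thus
$$\dot\theta\ge h^{-C}\big(P^6\cos^2\theta+P^{14}\sin^2\theta\big).$$
A half-turn takes depth at most $\pi h^CP^{-10}$, so the window contains at least five half-turns. As $\theta$ never crosses a multiple of $\pi$ downwards, $\theta_{t_+}\ge4\pi$. ∎

**Lemma 7.** *If $\theta_{t_+}=2\pi j$ for an integer $j$, then $\theta_1\in(2\pi j,2\pi j+\pi)$ and $\mathcal L(v(T))<\ell^2$.*

*Proof.* On $[0,t_+]$ we have $\|W\|\lesssim P^{18}t_+$. Therefore
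$$\xi_{t_+}=\|\zeta_{t_+}\|\ge\exp(-h^CP^{33/2})=e^{-o(\kappa)}.$$
For $t\ge t_+$, the slope $y=u_t/\xi_t$ starts at $0$ and solves
$$\dot y=W_{21}+(W_{22}-W_{11})y-W_{12}y^2 .$$
The right side is positive at $y=0$. It is negative at $y=1$, because $W_{22}-W_{11}\le-\kappa_2t_+/2$ and $\kappa_2t_+\approx P^{69/4}$. So $y$ stays in $[0,1]$.

In this range $\dot y\ge1-P^{19}y$, which gives $y\ge P^{-20}$ at $t=1$. This proves the claim on $\theta_1$. Moreover,
$$\dot\xi_t\ge(W_{11}-|W_{12}|)\xi_t\ge-\big(1.1\kappa(1-t)+1\big)\xi_t .$$
Combining these bounds, $u_1\ge e^{-0.6\kappa}$. Since $u_1\le1/P\le\ell$, Lemma 5 yields
$$\mathcal L(v(T))\le(\ell-u_1)^2+e^{-0.9\kappa}\le\ell^2-P^{-1}e^{-0.6\kappa}+e^{-0.9\kappa}<\ell^2.\qquad∎$$

**Proposition 1.** *For some $\lambda\in[-1,1]$, we have $\mathcal L(v(s))\ge\ell^2$ for all $s\ge0$.*

*Proof.* For $j\in\mathbb Z$, let $\mathcal U_j$ be the set of $\lambda$ for which, at some time $s$,
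$$\mathcal L(v(s))<\ell^2\qquad\text{and}\qquad\theta_1(s)\in(2\pi j,2\pi j+\pi).$$
These sets are open in $[-1,1]$, by continuous dependence on the data.

The inequality $\mathcal L<\ell^2$ forces $u_1>0$, that is, $\sin\theta_1>0$. So every $\lambda$ for which the loss falls below $\ell^2$ belongs to some $\mathcal U_j$. Since the loss is non-increasing, $\theta_1(s)$ cannot meet $\pi\mathbb Z$ afterwards. Hence the $\mathcal U_j$ are pairwise disjoint.

By Lemma 6 and the intermediate value theorem, $\theta_{t_+}(T)$ takes both values $2\pi$ and $4\pi$ as $\lambda$ varies. By Lemma 7, $\mathcal U_1$ and $\mathcal U_2$ are nonempty. Since $[-1,1]$ is connected, some $\lambda$ lies in no $\mathcal U_j$. ∎

### C.7 Proof of Theorem 2

Take $h=(1-\varepsilon/2)\beta_N$, so that $k(h)=N^{-(1-\varepsilon/2)^\gamma+o(1)}$. Choose $\vartheta$ as in C.1, small enough that $(1+25\vartheta)(1-\varepsilon/2)<1$. Set $c_\varepsilon=\vartheta/10$. For large $N$,
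$$N'\le k(h)^{-1-25\vartheta}\le N,\qquad P\ge N^{2c_\varepsilon}\ge b .$$

Let $\ell=1/b$ and take the dataset given by Proposition 1. Its inputs span at most $Ch^{4\gamma}\le C\log^4N$ dimensions, so they can be placed in $H$. Define $x^i$ by $Ax^i=z^i_0$, and set $y^i=b\,\ell_ie_1$. Then $\|x^i\|\le3h/a<1$ and $\|y^i\|\le1$, and the separation is at least $h/a>\delta$. The dataset thus belongs to $\mathcal D(N,\delta)$.

**Proof of (i).** The paths $t\mapsto z^i_0+t\ell_ie$ never meet, and $k$ is strictly positive definite. Kernel interpolation of their velocities gives a control with zero loss.

By (8), the block of $\mathbb K-\mathrm{Id}$ indexed by the relay points has spectral norm $\tilde O(1/P)$. The remaining entries have Frobenius norm at most $2\sqrt{N'}k(h)\le2(P^{25}k(h))^{1/2}\le1/P$. Hence $\|\mathbb K-\mathrm{Id}\|_2\le P^{-1/2}\le N^{-c_\varepsilon}$.

**Proof of (ii).** By Proposition 1, $\sum_i\|F(v(s),x^i)-y^i\|^2=2b^2\mathcal L\ge2b^2\ell^2=2$ at all times.

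**Proof of (iii).** Since $b^2\le N'$, the normalized time is at most the original time. By Lemma 5, up to time $\exp(N^{c_\varepsilon})\le T$, each point of the pair has error at least $1-b|u_1|\ge3/4$. By continuous dependence on the data over this bounded interval, both errors stay at least $1/2$ on a neighbourhood of the dataset. ∎
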